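\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\eps}{\varepsilon}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\post}{\mathit{post}}
\newcommand{\pr}{\mathit{pr}}

\begin{document}
\mainmatter

\title{Learning Non-Deterministic Action Models:\\ The Exact Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Learning Non-Deterministic Action Models}
\institute{}
\maketitle

\begin{abstract}
A non-deterministic action cannot be identified with certainty from finitely many executions. If its outcomes occur with fixed probabilities, a learner can still be required to be accurate whenever it commits to an answer. We determine how many observations this takes. Consider actions over $n$ propositions whose preconditions mention $w$ propositions, in which the new value of each proposition depends on $v$ old ones, and in which fewer than $2^r$ events apply in any state. For fixed $w,v,r$ the answer is $n^{w+vr}$, up to constant and logarithmic factors. In particular, $k$ unconditional outcomes cost $n^{\log_2(k+1)}$ when $k+1$ is a power of two. The lower bound needs no assumptions. The upper bound holds on adaptively chosen streams, in time quasi-polynomial in $n$ and $k$ for fixed $w,v$. The same exponent governs agents that choose their own actions in order to reach goals. For purely qualitative observations the exponent is linear in $k$.
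\end{abstract}

In dynamic epistemic logic (DEL) an action is a finite set of events, each with a precondition and a postcondition. Bolander and Gierasimczuk~\cite{BG15} asked when such an action model can be learned from pairs of states, observed before and after an execution. They showed that deterministic actions can be learned conclusively and that non-deterministic ones cannot: no number of tosses excludes that a coin has a second face. Their general learners wait until all $2^n$ states have been seen. They left open the complexity of learning, learning from consecutive executions, and learning by agents that plan.

This paper answers these questions for fully observable propositional actions whose events occur with unknown probabilities. We keep learning conclusive, up to a small error and a small probability of failure. In each state the learner must either predict the distribution of outcomes or declare itself undecided, and we count how often it is undecided. This is the guarantee that a planner needs, and the planning literature calls it \emph{safety}. For correlated effects, the best result that we know is that of Deng and Juba~\cite{DJ26}: an action with $k$ unconditional outcomes can be learned safely in polynomial time when $k$ is a constant.

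We find the true dependence on $k$, and we allow preconditions and conditional effects. With $w,v,r$ as in the abstract and $d=w+vr$, the number of undecided rounds of an optimal learner lies between
\[
 (1-2\delta)\,\lfloor n/d\rfloor^{d}
 \qquad\text{and}\qquad
 (n/d)^d\;2^{O(d+r^2)}\,\eps^{-2}\log^2\frac{n}{\eps\delta},
\]
where $\eps$ is the error and $\delta$ the probability of failure. Each doubling of the number of outcomes thus costs a factor $n^v$. No bound polynomial in both $n$ and $k$ is possible, even for actions that have no preconditions and only make propositions false.

Section~\ref{sec:types} introduces the action types. Section~\ref{sec:conclusive} defines conclusive learning and proves the lower bound, and Section~\ref{sec:method} gives a learning method that meets it. Section~\ref{sec:variants} examines what changes without conclusiveness or without frequencies. Section~\ref{sec:library} turns to action libraries and planning. Earlier work is discussed at the end.

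\section{Action models and action types}\label{sec:types}

Fix a set $P$ of $n\ge2$ atomic propositions. A \emph{state} is a subset of $P$. A \emph{cube} is a consistent conjunction of literals, and its \emph{width} is the number of its literals. There are at most $(2n+1)^j$ cubes of width at most $j$. We identify a cube with the set of states satisfying it. For a real function $\rho$ on states, we put $\rho(C)=\sum_{x\in C}\rho(x)$ and $\|\rho\|_1=\sum_x|\rho(x)|$.

We use postconditions as in~\cite{DK08} and attach probabilities to events as in~\cite{BGK09}.

\begin{definition}[Action models]
An \emph{action model}, or \emph{action}, is a tuple $\A=(E,\pre,\post,\pr)$, where $E$ is a finite set of \emph{events}, $\pre(e)$ is a propositional formula, $\post(e)$ maps each $p\in P$ to a propositional formula, and $\pr(e)\in(0,1]$. An event $e$ \emph{applies} in a state $s$ if $s\models\pre(e)$. Its \emph{outcome} is then
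\[
 s\otimes e=\{p\in P\mid s\models\post(e)(p)\}.
\]
In every state, the probabilities of the events that apply must sum to $1$. We write $\pi^\A_s$, or $\pi_s$, for the resulting distribution of the outcome.
\end{definition}

\begin{definition}[Action types]\label{def:types}
Let $w\ge0$ and $v,r\ge1$ be integers. An action has \emph{type} $(w,v,r)$ if
\begin{enumerate}
\item its preconditions together mention at most $w$ propositions;
\item for each $p$, the formulas $\post(e)(p)$, $e\in E$, together mention at most $v$ propositions;
\item at most $k=2^r-1$ events apply in any one state.
\end{enumerate}
The \emph{degree} of the type is $d=w+vr$, and we assume $d\le n$. An action is \emph{precondition-free} if all preconditions are $\top$, and \emph{literal} if $\post(e)(p)\in\{p,\top,\bot\}$ for all $e$ and $p$.
\end{definition}

The actions of~\cite{BG15} are literal, so they have $v=1$. An event may change any number of propositions. The learner knows the type, but it knows neither the events nor the propositions that they mention.

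\begin{example}
A gust of wind blows over $n$ candles. It comes from one of $k$ directions, and each direction puts out an unknown set of candles. This action is literal and precondition-free. An observation does not name the direction, and it says nothing about candles that were not burning. The learner therefore cannot in general tell whether two observations come from the same event.
\end{example}

We call the numbers $\pi_s(C)$, for cubes $C$ of width at most $r$, the \emph{marginals} of $\pi_s$.

\begin{lemma}\label{lem:junta}
For an action of type $(w,v,r)$ and a cube $C$ of width at most $r$, the function $f_C(s)=\pi_s(C)$ depends on at most $d$ propositions.
\end{lemma}
\begin{proof}
At most $w$ propositions determine which events apply. At most $vr$ more determine, for all $e$ at once, whether $s\otimes e\in C$. \qed
\end{proof}

\section{Learning action models conclusively}\label{sec:conclusive}

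Learning proceeds in rounds. In round $t$ an \emph{environment} chooses a state $s_t$, an outcome $y_t$ is drawn afresh from $\pi_{s_t}$, and the learner observes $(s_t,y_t)$. The environment may use everything that happened earlier. This covers independent random states, consecutive streams, in which $s_{t+1}=y_t$, and states produced by the learner's own plans.

Before round $t$ the learner holds a \emph{conjecture} $L_t$. This is a procedure that maps each state either to $\uparrow$, meaning `undecided', or to an \emph{answer}: a list of states with non-negative weights.

\begin{definition}[Conclusive learning]
Let $0<\eps\le1/2$ and $0<\delta<1/2$. A learner is \emph{$(\eps,\delta)$-conclusive} for a class of actions if, for every action in the class and every environment, with probability at least $1-\delta$,
\[
 \|L_t(s)-\pi_s\|_1\le\eps\quad\text{for all $t$ and all $s$ with }L_t(s)\ne{\uparrow}.
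\]
The \emph{cost} of a run is the number of rounds $t$ with $L_t(s_t)={\uparrow}$.
\end{definition}

This is the `knows what it knows' criterion of~\cite{LLWS11}, with accuracy required in all states at once. It is a quantitative counterpart of finite identifiability.

For the lower bound we construct many actions, each of which deviates from a fixed action in just one of the states that the learner will meet. Put $b=\lfloor n/d\rfloor$ and choose $d$ disjoint \emph{blocks} of $b$ propositions each. We use them as $r$ \emph{output blocks} $B_1,\dots,B_r$, as $v-1$ \emph{control blocks} for each $j\le r$, and as $w$ \emph{guard blocks}. A \emph{key} is a state consisting of exactly one proposition from each block, so there are $b^d$ keys. A \emph{subkey} is a subset of a key. For a key $z$, let $z_j$ be its proposition in $B_j$, let $\psi_j$ be the conjunction of its propositions in the control blocks of $j$, and let $\gamma$ be the conjunction of its propositions in the guard blocks. Empty conjunctions are $\top$.

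The following actions change only the output blocks, where each proposition is either \emph{kept} at its old value or made false. All their events have probability $1/k$.
\begin{itemize}
\item The action $\A_0$ has an event with precondition $\top$ for each non-zero $\lambda\in\F^r$. It keeps the propositions of $B_j$ iff $\lambda_j=1$.
\item The action $\A_z$ has two events for each non-zero $\lambda\in\F^r$. The first has precondition $\neg\gamma$ and acts as in $\A_0$; it is omitted if $w=0$. The second has precondition $\gamma$ and acts as in $\A_0$, with one exception for each $j$: when $\psi_j$ holds, it keeps $z_j$ iff $\lambda_j+\lambda_{j+1}=1$. Here $\lambda_{r+1}$ means $\lambda_1$.
\end{itemize}
These actions have type $(w,v,r)$. They are literal if $v=1$ and precondition-free if $w=0$.

\begin{lemma}\label{lem:key}
Let $z$ be a key.
\begin{enumerate}
\item For every subkey $s\neq z$ we have $\pi^{\A_z}_s=\pi^{\A_0}_s$.
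\item Executed in $z$, the action $\A_z$ always leaves an even number of output propositions true. Executed in any key, $\A_0$ does so with probability less than $1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $J\subseteq\{1,\dots,r\}$ define a linear map $T_J$ on $\F^r$ by $(T_J\lambda)_j=\lambda_j+\lambda_{j+1}$ for $j\in J$, and $(T_J\lambda)_j=\lambda_j$ for $j\notin J$. Suppose that $J$ is a proper subset and $T_J\lambda=0$. Then $\lambda_j=0$ for some $j\notin J$. Moreover, $\lambda_{i+1}=0$ implies $\lambda_i=0$ for every $i$. Going backwards around the cycle gives $\lambda=0$. Hence $T_J$ permutes the non-zero vectors.

Let $s$ be a subkey. If $s\not\models\gamma$, the two actions agree in $s$. Otherwise put $J=\{j\mid s\models z_j\wedge\psi_j\}$. Since $s$ has at most one proposition in each block, the event $\lambda$ of $\A_z$ has the same outcome in $s$ as the event $T_J\lambda$ of $\A_0$, provided $T_J\lambda\ne0$. If $s\ne z$, then $J$ is a proper subset, which proves~1.

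In $z$, the number of output propositions that $\A_z$ leaves true has parity $\sum_j(\lambda_j+\lambda_{j+1})=0$. Finally, only $2^{r-1}-1$ of the $2^r-1$ non-zero vectors have even weight. \qed
\end{proof}

\begin{example}
Let $(w,v,r)=(0,1,2)$. There are two rows of candles, and one candle burns in each. The gust $\A_z$ puts out the first, the second or neither, each with probability $1/3$. This is so for every pair of burning candles except the pair $z$. There it puts out both with probability $1/3$, and otherwise neither.
\end{example}

\begin{theorem}\label{thm:lower}
Every $(\eps,\delta)$-conclusive learner for the actions of type $(w,v,r)$, randomised or not, has expected cost at least $(1-2\delta)\lfloor n/d\rfloor^d$ on some action and some fixed sequence of states.
\end{theorem}
\begin{proof}
Let the environment list the keys in a fixed order, and consider the round $t$ in which it presents $z$. By part 1 of Lemma~\ref{lem:key}, $L_t(z)$ has the same distribution under $\A_0$ as under $\A_z$. By part 2, $\|\pi_z^{\A_0}-\pi_z^{\A_z}\|_1>1\ge2\eps$, so every answer is inaccurate for one of the two actions. An answer is therefore given with probability at most $2\delta$. Summing over $z$ gives the bound for $\A_0$. \qed
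\end{proof}

\section{Learning actions via marginals}\label{sec:method}

Our learner never tries to match observations with events. It learns the marginals as functions of the state, and it recovers the outcomes in a given state from the marginals there. Both steps have to be economical. Marginals of width greater than $r$ would spoil the exponent, and so would an error that grows with a power of $n$.

\subsection{Recovering outcomes from marginals}

The method removes probability mass in $r$ stages. It removes only mass that is certainly present, so what remains is always non-negative and supported on at most $k$ states.

\begin{lemma}[Peeling]\label{lem:peel}
Let $\pi$ be a distribution supported on at most $k=2^r-1$ states, where $r\le n$. Given $\eta>0$ and numbers $\mu(C)$ with $|\mu(C)-\pi(C)|\le\eta$ for all cubes of width at most $r$, one can compute, with $n^{O(r)}$ arithmetic operations, a function $\rho$ such that
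\[
 0\le\rho\le\pi\qquad\text{and}\qquad\|\pi-\rho\|_1\le 2^{2r^2+r}\,\eta .
\]
\end{lemma}
\begin{proof}
Let $C$ be a cube of width less than $r$. Each proposition $p$ not occurring in $C$ splits $C$ into two halves. For $x\in C$, let $C^{x,p}$ be the half that does not contain $x$.

Start with $\rho_0=0$. Given $\rho_j$, put $\sigma_j=\pi-\rho_j$ and $\hat\sigma_j(C)=\mu(C)-\rho_j(C)$. The latter number can be computed, and it is within $\eta$ of $\sigma_j(C)$. For $C$ of width less than $r$ and $x\in C$, define
\[
 g_j(C,x)=\hat\sigma_j(C)-k\max_p\hat\sigma_j(C^{x,p})-(k+1)\eta .
\]
Let $x_C$ maximise $g_j(C,\cdot)$. It is found one proposition at a time, by making $C^{x,p}$ a half with the smaller value of $\hat\sigma_j$. Set
\[
 \rho_{j+1}(x)=\rho_j(x)+\max\bigl(\{0\}\cup\{g_j(C,x)\mid x_C=x\}\bigr).
\]
The output is $\rho=\rho_r$. Each stage takes $n^{O(r)}$ operations.

\smallskip\noindent\emph{No stage removes too much.}
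Suppose that $0\le\rho_j\le\pi$. Then $\sigma_j$ is non-negative and supported on at most $k$ states. Fix $C$ and $x\in C$, and let $a=\max_p\sigma_j(C^{x,p})$. Every $y\in C\setminus\{x\}$ lies in some $C^{x,p}$, so $\sigma_j(y)\le a$. Hence $\sigma_j(C)\le\sigma_j(x)+ka$, and
\begin{equation}\label{eq:peel}
 \sigma_j(C)-ka-2(k+1)\eta\;\le\; g_j(C,x)\;\le\;\sigma_j(C)-ka\;\le\;\sigma_j(x).
\end{equation}
It follows that $0\le\rho_{j+1}\le\pi$.

\smallskip\noindent\emph{The stages remove enough.}
Put $\eps_0=0$ and $\eps_{j+1}=(k^2+1)\eps_j+2(k+1)\eta$. We prove the following for $j=0,\dots,r$.
\begin{quote}
If a cube $C$ has width at most $r-j$ and contains fewer than $2^j$ states of the support of $\pi$, then $\sigma_j\le\eps_j$ throughout $C$.
\end{quote}
For $j=0$ the cube misses the support. For the step, let $C$ have width at most $r-j-1$ and contain fewer than $2^{j+1}$ states of the support. For each $p$ not occurring in $C$, one of the halves contains fewer than $2^j$ of them. Choose $x\in C$ so that every $C^{x,p}$ is such a half. By induction,
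\[
 \sigma_{j+1}(y)\le\sigma_j(y)\le\eps_j\qquad\text{for all }y\in C\setminus\{x\}.
\]
So $a\le k\eps_j$ in~\eqref{eq:peel}, which gives
\[
 \sigma_j(x)\le\sigma_j(C)\le g_j(C,x)+k^2\eps_j+2(k+1)\eta .
\]
If $x_C=x$, the stage removes at least $g_j(C,x)$ from $x$. If $x_C\ne x$, then $g_j(C,x)\le g_j(C,x_C)\le\sigma_j(x_C)\le\eps_j$. In both cases $\sigma_{j+1}(x)\le\eps_{j+1}$, which completes the induction.

For $j=r$ and $C=\top$ we obtain $\|\pi-\rho\|_1\le k\eps_r$. The recurrence gives $\eps_j\le(k+1)^{2j}\eta$, so $k\eps_r\le(k+1)^{2r+1}\eta=2^{2r^2+r}\eta$. \qed
\end{proof}

\subsection{Learning the marginals}

For a state $s$, let $\phi(s)$ be the vector with entries $(-1)^{|S\cap s|}$, indexed by the sets $S\subseteq P$ with $|S|\le d$. Its dimension is $N=\sum_{i\le d}\binom ni\le(en/d)^d$. Every function of at most $d$ propositions is a linear function of $\phi(s)$. Put
\[
 \eta=\frac{\eps}{2^{2r^2+r}},\qquad
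 \ell(m)=\Bigl\lceil\log_2\frac{4(2n+1)^{3d}(m+1)^2}{\delta}\Bigr\rceil,\qquad
 \beta_m=9\cdot4^d\,\ell(m).
\]

\begin{definition}[Marginal learner]
The learner stores only the observations of rounds in which it was undecided. Renumber those stored so far as $(s_1,y_1),\dots,(s_m,y_m)$, and let
\[
 V_m=I+\sum_{i\le m}\phi(s_i)\phi(s_i)^{\mathsf T}.
\]
For each cube $C$ of width at most $r$, let $\hat f_C$ minimise $\sum_{i\le m}(\mathbf 1[y_i\in C]-f(s_i))^2$ among the $[0,1]$-valued functions $f$ of at most $d$ propositions. In a state $s$, the conjecture is $\uparrow$ if
\begin{equation}\label{eq:test}
 \beta_m\,\phi(s)^{\mathsf T}V_m^{-1}\phi(s)>\eta^2 .
\end{equation}
Otherwise it is the output of Lemma~\ref{lem:peel} on the numbers $\mu(C)=\hat f_C(s)$.
\end{definition}

To compute $\hat f_C$, try every set of $d$ propositions, and for each of its valuations take the average of $\mathbf 1[y_i\in C]$ over the matching observations, or $0$ if there are none.

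\begin{theorem}\label{thm:upper}
The marginal learner is $(\eps,\delta)$-conclusive for the actions of type $(w,v,r)$. Its cost on every run is at most
\[
 M(\eps,\delta)=(n/d)^d\;2^{O(d+r^2)}\,\eps^{-2}\log^2\frac{n}{\eps\delta}.
\]
Updating the conjecture, or evaluating it in a state, takes time polynomial in $n^d$, $2^{r^2}$, $1/\eps$ and $\log(1/\delta)$. On the same event of probability at least $1-\delta$ on which all answers are accurate, they also satisfy $L_t(s)\le\pi_s$.
\end{theorem}
\begin{proof}
\emph{Noise.} Fix cubes $C$ and $D$ of widths at most $r$ and $2d$. Put $\xi_i=\mathbf 1[y_i\in C]-f_C(s_i)$. Whether an observation is stored, and whether its state lies in $D$, are both settled before its outcome is drawn. So the terms $\xi_i$ with $s_i\in D$ form a martingale difference sequence bounded by $1$, which we pad with zeros if it ends. By Azuma's inequality, the sum of its first $u$ terms exceeds $\sqrt{2u\ell(u)}$ in absolute value with probability at most $2e^{-\ell(u)}$. There are at most $(2n+1)^{3d}$ pairs $(C,D)$. By the choice of $\ell$, with probability at least $1-\delta$ no such excess occurs for any $C$, $D$ and $u\ge1$. Assume this event.

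\smallskip\noindent\emph{Accuracy.} Fix $m$ and $C$, and put $h=\hat f_C-f_C$ and $G=\sum_{i\le m}h(s_i)^2$. By Lemma~\ref{lem:junta}, $f_C$ competes in the minimisation that defines $\hat f_C$. Hence $\sum_i(\xi_i-h(s_i))^2\le\sum_i\xi_i^2$, that is, $G\le2\sum_i\xi_ih(s_i)$.

The function $h$ depends on at most $2d$ propositions. Their valuations partition the states into at most $4^d$ cubes $D$, on each of which $h$ has a constant value $h_D$. Let $u_D$ count the stored observations with $s_i\in D$. By Cauchy--Schwarz,
\[
 G\le2\sum_D|h_D|\sqrt{2u_D\,\ell(m)}\le2\sqrt{2\cdot4^d\,\ell(m)\,G},
\]
so $G\le8\cdot4^d\ell(m)$.

Since $h$ is a difference of two functions of at most $d$ propositions, $h(s)=\theta^{\mathsf T}\phi(s)$ for some $\theta$. As $|h|\le1$, Parseval's identity gives $\theta^{\mathsf T}\theta\le1$. Thus $\theta^{\mathsf T}V_m\theta\le1+G\le\beta_m$. For every state $s$ in which~\eqref{eq:test} fails,
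\[
 h(s)^2\le(\theta^{\mathsf T}V_m\theta)\,\bigl(\phi(s)^{\mathsf T}V_m^{-1}\phi(s)\bigr)\le\eta^2 .
\]
In such a state all estimated marginals are within $\eta$ of the true ones. By Lemma~\ref{lem:peel}, the answer is at most $\pi_s$ and within $\eps$ of it.

\smallskip\noindent\emph{Cost.} This part holds on every run. Suppose that $m$ observations have been stored. For $i<m$, inequality~\eqref{eq:test} held when $s_{i+1}$ was stored, so
\[
 \frac{\det V_{i+1}}{\det V_i}=1+\phi(s_{i+1})^{\mathsf T}V_i^{-1}\phi(s_{i+1})>1+\frac{\eta^2}{\beta_m}.
\]
On the other hand, $\det V_m\le(\operatorname{tr}V_m/N)^N=(1+m)^N$. Using $\ln(1+x)\ge x/2$ on $[0,1]$, we get
\[
 m\le 18X\,\ell(m)\ln(1+m),\qquad\text{where }X=4^dN/\eta^2 .
\]
This forces $m=O(X\log^2(Xn^d/\delta))$. Substituting for $N$ and $\eta$ gives the stated bound.

\smallskip\noindent\emph{Time.} The learner computes $n^{O(d)}$ averages of at most $M(\eps,\delta)$ bits, inverts an $N\times N$ integer matrix with entries at most $M(\eps,\delta)+1$ in absolute value, and applies Lemma~\ref{lem:peel}. \qed
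\end{proof}

\begin{corollary}
For fixed $w,v,r,\eps,\delta$, the optimal cost of conclusive learning is $\Omega(n^{w+vr})$ and $O(n^{w+vr}\log^2n)$. If the number of applicable events is bounded by an arbitrary fixed $k$, the exponent lies between $w+v\lfloor\log_2(k+1)\rfloor$ and $w+v\lceil\log_2(k+1)\rceil$.
\end{corollary}

Since $L_t(s)\le\pi_s$, every predicted outcome is really possible. If all events have probability greater than $\eps$, an answer lists exactly the possible outcomes. The learner then recovers the qualitative behaviour of the action in that state. The coin of~\cite{BG15} shows that this needs some lower bound on the probabilities.

\subsubsection{Learning offline}
In safe action model learning~\cite{SJ17,DJ26} the learner receives $T$ independent trajectories from an unknown distribution and returns one conjecture. Both bounds carry over. Run the marginal learner and stop it just before a uniformly chosen trajectory. A trajectory that meets a state left undecided by the conjecture at its start adds at least $1$ to the cost. So a fresh trajectory meets an undecided state with probability at most $M(\eps,\delta)/T$. Conversely, let the trajectories be single executions of $\A_0$ in uniformly random keys. The proof of Theorem~\ref{thm:lower} applies on the event that $z$ is not drawn, so each key is answered with probability at most $T/b^d+2\delta$.

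In that setting an action may also be executable only in an unknown cube of arbitrary width. As in~\cite{SJ17}, the learner then answers only in states that satisfy all literals common to the states seen so far. This adds at most $n+1$ to the cost.

\section{Other learning conditions}\label{sec:variants}

\subsection{Inconclusive learning}

Suppose that the learner need not know when it is right. A \emph{predictor} receives independent observations whose states come from an arbitrary unknown distribution, and then a fresh state $s$ from the same distribution. With probability at least $9/10$ it must give an answer within $1/2$ of $\pi_s$. For literal precondition-free actions with $k$ events there are at most $3^{nk}$ choices of postconditions. After rounding the probabilities, standard hypothesis selection therefore needs only polynomially many observations in $n$ and $k$. The obstacle reappears, however, in the running time.

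In the \emph{noisy $t$-XOR problem} there is a secret $\alpha:\{1,\dots,t\}\times\{1,\dots,b\}\to\F$. An example consists of uniformly random indices $i_1,\dots,i_t$ and the bit $c=\sum_j\alpha(j,i_j)$, flipped with probability $1/10$. The task is to distinguish such examples from examples in which $c$ is an independent fair bit.

\begin{theorem}\label{thm:xor}
Suppose that literal precondition-free actions with $2^t$ events over $n=tb$ propositions have a predictor running in time $T$. Then noisy $t$-XOR can be solved, for every secret, with advantage at least $3/10$ in time $T\cdot n^{O(1)}$.
\end{theorem}
\begin{proof}
Use propositions $p_{j,i}$ and an event for each $\lambda\in\F^t$. The event keeps $p_{j,i}$ if $\lambda_j+\alpha(j,i)=1$, and makes it false otherwise. The vectors of even weight share probability $9/10$ equally, and those of odd weight share the rest equally.

In the state $\{p_{1,i_1},\dots,p_{t,i_t}\}$, the outcome is described by the vector $y$ with $y_j=\lambda_j+\alpha(j,i_j)$. Its parity is distributed as $c$, and given its parity it is uniform. So we can turn an example into an observation without knowing $\alpha$, by drawing a uniform vector of parity $c$.

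Run the predictor for at most $T$ steps on such observations and on the state of one fresh example. Accept if the parity to which its answer gives more weight equals the fresh bit $c$. An answer within $1/2$ of $\pi_s$ favours the parity $\sum_j\alpha(j,i_j)$, so noisy XOR examples are accepted with probability at least $(9/10)^2$. Examples with fair bits are accepted with probability at most $1/2$. \qed
\end{proof}

For constant $t$, noisy $t$-XOR is conjectured to need time $b^{\Omega(t)}$; see~\cite{FPV18,BBTV24} for evidence. Under this conjecture, even prediction takes time $n^{\Omega(\log k)}$. Alternatively, take $b=2^t$, read the indices as vectors in $\F^t$, and let each $\alpha(j,\cdot)$ be linear. This is learning parity with noise in dimension $\kappa=t^2$. A predictor polynomial in $n$ and $k$ would solve it in time $2^{O(\sqrt\kappa)}$, far below the $2^{O(\kappa/\log\kappa)}$ of~\cite{BKW03}.

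\subsection{Qualitative learning and partial observability}

Now drop the probabilities and equip the events with an indistinguishability relation $Q$, an equivalence relation as in~\cite{BG15}. Up to bisimulation, the product update $s\otimes\A$ is the family of the non-empty sets
\[
 \{s\otimes e\mid e\in K,\ s\models\pre(e)\},\qquad K\text{ a class of }Q.
\]
A \emph{qualitative learner} is shown the whole of $s_t\otimes\A$ after round $t$. Beforehand it must either predict this family exactly or be undecided, and it may never err. Such a learner sees all outcomes at once, yet its exponent is linear in their number.

\begin{theorem}\label{thm:qual}
Consider the actions that satisfy conditions 1 and 2 of Definition~\ref{def:types} and have at most $k\ge2$ applicable events in each state. Let $d_1=w+v\lfloor k/2\rfloor\le n$ and $d_2=w+v(2k-1)$. The optimal worst-case cost of a qualitative learner lies between $\lfloor n/d_1\rfloor^{d_1}$ and $(n+1)^{d_2}$. The lower bound holds both when $Q$ is known to be the identity and when it is known to be universal.
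\end{theorem}
\begin{proof}
For the upper bound, define $\phi$ with $d_2$ in place of $d$. The learner is undecided in $s$ unless $\phi(s)$ lies in the span of the vectors of earlier states. This happens at most $(n+1)^{d_2}$ times. Otherwise it answers $s\otimes\A'$, for any action $\A'$ in the class that fits the observations.

Suppose that $s\otimes\A'\ne s\otimes\A$. At most $2k$ states occur in the two families, and some set $I$ of at most $2k-1$ propositions tells them all apart. So the families still differ after their states are restricted to $I$. For $\mathcal B\in\{\A,\A'\}$, let $f_{\mathcal B}(x)$ be $1$ if $x\otimes\mathcal B$ and $s\otimes\A$ have the same restriction to $I$, and $0$ otherwise. Each of these two functions depends on at most $d_2$ propositions, so it is linear in $\phi(x)$. They agree on the earlier states, hence also on $s$. But $f_\A(s)=1$ and $f_{\A'}(s)=0$, a contradiction.

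For the lower bound, take blocks and keys as in Section~\ref{sec:conclusive}, with $\lfloor k/2\rfloor$ in place of $r$. The action $\A_0$ now has two events for each output block $B_j$. The event $e_j$ keeps $B_j$ and clears the other output blocks. The event $e'_j$ clears all output blocks. The action $\A_z$ has a copy of these events with precondition $\neg\gamma$ and a copy with precondition $\gamma$. In the second copy, $e'_j$ keeps $z_j$ when $\psi_j$ holds.

In a key satisfying $\gamma\wedge z_j\wedge\psi_j$, the event $e'_j$ of $\A_z$ has the same outcome as $e_j$. In any other key it clears all output blocks. Hence $\A_z$ and $\A_0$ have the same set of outcomes in every key except $z$, where $\A_z$ lacks the outcome with all output blocks cleared. When the keys are listed under $\A_0$, the learner must be undecided in each of them. \qed
\end{proof}

If the applicable events in this construction are made equally likely, Theorem~\ref{thm:upper} recovers the same sets of outcomes, with high probability, at exponent $w+v\lceil\log_2(k+1)\rceil$. Frequencies reveal when two events share an outcome, and sets of outcomes do not.

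\section{Action library learning and planning}\label{sec:library}

An \emph{action library} assigns an action of type $(w,v,r)$ to each of finitely many names. Let $u\ge1$ of these actions be unknown to the agent, and the others known. A \emph{task} consists of an initial state and a set of successful histories $(s_0,a_1,s_1,\dots,a_H,s_H)$ of a fixed length $H$. In each \emph{episode} the agent is given a task and chooses $H$ actions one after another, observing each outcome. Tasks may depend on the past, so an episode may begin where the previous one ended.

The \emph{regret} after $T$ episodes is the expected sum of the optimal success probabilities of the tasks, minus the expected number of successes. The agent is proactive, and it is not required to be conclusive or to build a model. We count executions and place no bound on the time spent planning.

\begin{theorem}\label{thm:plan}
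Consider libraries of type $(w,v,r)$.
\begin{enumerate}
\item For every $\eps\in(0,1/2]$ there is an agent whose regret after any number $T$ of episodes is at most $\eps T+u\,M(\frac{\eps}{2H},\frac{\eps}{2u})$.
\item Let $u=1$, $H=d+1$ and $T\le\lfloor n/d\rfloor^d/(4H)$. For every agent there are a library and a task, repeated in each episode, on which its regret after $T$ episodes is at least $T/4$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. The agent runs a marginal learner with error $\eps/(2H)$ and failure probability $\eps/(2u)$ for each unknown action. At the start of an episode it forms an optimistic model from the current conjectures. Each answer $\rho$ supplies transition probabilities, $\uparrow$ is read as $\rho=0$, and the missing mass $1-\|\rho\|_1$ leads to a \emph{jump} to immediate success. The agent follows a policy that is optimal in this model. It acts arbitrarily after histories that the model excludes, or if some answer has mass greater than $1$.

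Except with probability $\eps/2$, all these answers are accurate and satisfy $\rho\le\pi_s$. Condition on a past for which they do. For any policy, the real run and the optimistic run can be coupled so that they agree until a jump. So the optimal success probability in the model is at least the real one. Also, the agent's real success probability falls short of that in the model by at most the probability of a jump.

Jumps at answered steps have total probability at most $\eps/2$. A jump at an undecided step means that the real run reaches a step left undecided by the conjectures at the start of the episode. No conjecture changes before the first such step, so that step adds $1$ to the cost of a learner. The regret of the episode is thus at most $\eps$ plus its expected cost. Summing over the episodes and applying Theorem~\ref{thm:upper} gives the bound.

2. Use the blocks and actions of Section~\ref{sec:conclusive}. For each proposition in a block there is a known action that makes it true and the rest of its block false. The unknown action $a$ is one of the $\A_z$. The task starts in a fixed key. It succeeds if the last step executes $a$ in a key and leaves an even number of output propositions true. All reachable states are subkeys. By Lemma~\ref{lem:key}, an agent that knows $z$ can succeed with certainty, by setting the $d$ blocks and then executing $a$.

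Run the given agent with $\A_0$ as $a$. Each episode succeeds with probability at most $1/2$. There are at most $TH\le b^d/4$ executions, so for some key $z$ the probability that $a$ is ever executed in $z$ is at most $1/4$. By Lemma~\ref{lem:key}, the runs with $\A_0$ and with $\A_z$ can be coupled to agree until that happens. With $\A_z$, each episode therefore succeeds with probability at most $3/4$. \qed
\end{proof}

For fixed type, $u$ and $H=d+1$, bringing the average regret below a small constant thus takes $n^{w+vr}$ episodes, up to constant and logarithmic factors. Choosing one's own actions does not lower the exponent.

\section{Conclusions and related work}

We determined the exponent of conclusive learning for fully observable propositional actions. Preconditions add to it, while conditional effects and the logarithm of the number of outcomes multiply. The same exponent holds for independent observations, for adaptively chosen streams and for agents that plan.

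\subsubsection{Related work}
The learning of DEL action models began with~\cite{BG15}. It was continued for deterministic actions in~\cite{BG18} and for partially observable deterministic domains in~\cite{BGO21}.

Safe learning of action models is due to Stern and Juba~\cite{SJ17}. It was extended to independent random effects in~\cite{JS22}, and to deterministic conditional effects in~\cite{MSSJ24}, which also proves that the cost is exponential in the size of the conditions. Walsh et al.~\cite{WSDL09} learn the probabilities of outcomes whose effects are given. The closest work is that of Deng and Juba~\cite{DJ26}. Their effects correspond to literal precondition-free actions, and the idea of learning such effects from low-order moments is theirs. They use tensor methods and obtain polynomial bounds for constant $k$. Theorem~\ref{thm:upper} gives an explicit bound for all $k$, and it covers conditional effects, state-dependent probabilities and adaptive streams. Theorem~\ref{thm:lower} shows that its exponent is optimal. We know of no earlier lower bound whose exponent grows with the number of outcomes.

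That the marginals of width $r$ determine a distribution with fewer than $2^r$ atoms is Kahle's neighbourliness theorem~\cite{Kah10}. Lemma~\ref{lem:peel} is a stable and algorithmic form of this fact. Its halving argument, and its loss of $k^{O(\log k)}$, go back to the partial identification method of Wigderson and Yehudayoff~\cite{WY16}; see also~\cite{CM19}. Combining sparse regression with a determinant argument follows work on linear bandits~\cite{APS12}, and learning unknown dependencies conclusively was studied in~\cite{DLL09}. The optimistic agent is the standard one of~\cite{BT02,LLWS11}. Encodings of indices and blocks like those in Theorem~\ref{thm:xor} are common in hardness proofs~\cite{DV21,Var26}. The separating set in Theorem~\ref{thm:qual} is Bondy's~\cite{Bon72}.

\subsubsection{Further directions}
When $k+1$ is not a power of two, our two exponents differ by $v$. We also do not know whether the factor $2^{O(r^2)}$ is needed, or what the exact constant in Theorem~\ref{thm:qual} is. The marginal learner answers state by state and does not return a small set of events, so the cost of producing compact models remains open. Finally, all our actions start from propositional states. It is natural to ask for the exponent when they start from multi-agent epistemic states.

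\end{document}
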